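# Surrogate Gradients at the Shannon Limit: A Universal Zeroth-Order Expectation for Near-Optimal Vector Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized models are trained with surrogate gradients, which recent work interprets as expectations of two-point zeroth-order estimators. For element-wise rounding, the result depends on the perturbation, and no criterion singles out one surrogate. We show that this ambiguity disappears for vector quantizers near the rate–distortion limit.

Consider any periodic integer-valued quantizer, in any dimension, whose cost $R+tD$ on uniformly distributed weights is within $\varepsilon$ of the Shannon limit. As $\varepsilon\to0$, its expected zeroth-order Jacobian becomes diagonal in mean square per coordinate, with entries that do not depend on the quantizer. For symmetric i.i.d. perturbations of finite variance, this holds if and only if the scaled perturbation is not confined to one coset of $h\mathbb Z$ for an integer $h\ge2$. If the perturbation scale $\delta$ then tends to zero, every such distribution gives the same entries,
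$$
g_t(u)=\frac t2\sum_{b\in\mathbb Z+1/2}\operatorname{sech}^2\big(t(u-b)\big).
$$
This is the hyperbolic tangent gradient estimator summed over all boundaries, with sharpness equal to the rate–distortion slope. The straight-through estimator is its limit as $t\to0$.

For Gaussian perturbations with small $\delta$ and $\varepsilon\le\delta^2$, we determine the worst-case error at scale $\delta$ to be $\varepsilon/\delta^4$, up to logarithmic factors. We also prove universality for finite formats whose levels are all used at the optimum, with bounded i.i.d. weights of infinite support and bounded perturbations. The results concern the Jacobian of the quantizer, not the convergence of training.

## 1 Introduction

Low-bit compression of large language models (LLMs) increasingly uses vector quantizers. Lattice and trellis codes [7, 8] round many weights jointly and come closer to the rate–distortion limit than element-wise rounding. Like rounding, they are piecewise constant, so backpropagation through them needs a surrogate Jacobian.

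For element-wise rounding, common choices are the straight-through estimator (STE) [2] and the hyperbolic tangent gradient estimator (HTGE) [3]. Wang et al. [1] place both in one framework, ZOE-Grad, in which a surrogate is the expectation of a two-point estimator. Different perturbation distributions then give different surrogates. They choose among these by pilot training and leave a theoretical criterion open.

The problem appears harder for a vector quantizer. The expectation is an $n\times n$ matrix, it has no evident reason to be diagonal, and it depends on a codebook of exponential size. This leads to the question studied here: does a good vector quantizer have an intrinsic surrogate gradient?

We prove that it does. Near-optimal compression alone determines the expected Jacobian, up to an error that vanishes in mean square per coordinate. The codebook need not be random or linear, and the encoder need not select the nearest codeword.

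Our contributions are as follows:

- **Universality.** For periodic integer-valued quantizers near the Shannon limit, the expected Jacobian approaches that of one scalar function applied element-wise (Theorem 4.1). We classify exactly the perturbations for which this fails (Theorem 4.4). For finite formats, under the assumptions of Section 3.1, there are no exceptions.
- **A canonical surrogate.** On the integer grid, the small-perturbation limit is independent of the distribution. It equals the HTGE kernel summed over all boundaries, with its sharpness fixed by the operating point of the code (Proposition 4.2 and Corollary 4.3).
- **Nearly sharp rates.** On the grid with Gaussian perturbations, we give a dimension-free error bound and a lower bound that matches it up to logarithms (Theorem 5.1). We also show that the canonical smoothed rounding function is asymptotically the best smooth approximation of the quantizer (Corollary 5.3).

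## 2 Related Work

### 2.1 Near-Optimal Quantizers

Good source codes are known to resemble the optimal test channel after averaging over the input. Zamir and Feder [15] show that the error of good lattice quantizers is close to Gaussian in normalized divergence. Weissman and Ordentlich [16] identify the empirical distributions of good codes. Kipnis and Reeves [17] obtain a Wasserstein approximation by averaging over random spherical codebooks.

A Jacobian requires more, because the codebook is fixed and we condition on the whole weight vector. Theorem 4.4 shows that closeness in divergence does not suffice by itself.

The underlying phenomenon is related to chaos and multiple peaks for maxima of Gaussian fields [18, 19]. Wen and Gohari [20] study the rate cost of encoder stability in lossless coding. These works do not identify a limiting Jacobian.

### 2.2 Surrogate Gradients

The link between scalar surrogates and random perturbations is developed in [5, 6, 1]. Surrogates based on tanh [3, 4] and softmax relaxations of vector quantization [13] were introduced as design choices. The softmax form of the optimal test channel is classical [14]. Our contribution is that every near-optimal hard quantizer has this channel's derivative as its zeroth-order expectation.

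For vector quantizers, existing methods use STE or dithering [9], or a rotation of the gradient [10]. JacQuant [11] learns a surrogate Jacobian, and Fang et al. [12] bound a local STE discrepancy by the distortion.

Our proofs borrow several tools. We use Marton's coupling [21] to compare entropies, in the spirit of Polyanskiy and Wu [22]. We probe a posterior with weak side information, as in Montanari [23]. We also use the Jia–Micchelli criterion for stable integer shifts [24] and the exponential races of Li and El Gamal [25].

## 3 Preliminary

### 3.1 Problem Formulation

Let $u\in\mathbb R^n$ be the normalized weights. Let $z$ be independent of $u$, with i.i.d. coordinates from a symmetric distribution $\lambda$ of variance one. The quantizer $Q$ is a measurable map applied to $x=u+\delta z$, where $\delta>0$. Fix a slope $t>0$. All logarithms are natural. We consider two models.

**Model G (integer grid).** The map $Q:\mathbb R^n\to\mathbb Z^n$ satisfies $Q(x+Mv)=Q(x)+Mv$ for all $v\in\mathbb Z^n$ and some integer $M\ge1$. The weights are uniform on $(\mathbb R/M\mathbb Z)^n$. The rate, measured relative to plain rounding, is
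$$
R(Q)=\tfrac1nH\big(Q(x)\bmod M\big)-\log M .
$$
It is unchanged when $M$ is replaced by a multiple. We set $\mathcal A=\mathbb Z$ and $\pi\equiv1$. This model contains lattice quantizers onto sublattices of $\mathbb Z^n$ and periodic trellis quantizers. It is the vector analogue of the unclipped rounding analyzed in [1].

**Model F (finite format).** The map is $Q:\mathbb R^n\to\mathcal A^n$ for a finite set $\mathcal A\subset\mathbb R$, and $R(Q)=H(Q(x))/n$. The weights are i.i.d. with bounded, infinite support, and $\lambda$ has bounded support. Let $\pi$ be a probability vector maximizing $\mathbb E\log\sum_k\pi(k)e^{-t(x_1-k)^2}$. We assume $\pi(k)>0$ for all $k\in\mathcal A$.

In both models, the distortion is $D(Q)=\mathbb E\|x-Q(x)\|^2/n$.

### 3.2 Zeroth-Order Expectation

The expectation of the two-point estimator is the matrix
$$
J_Q(u)=\mathbb E_z\left[\frac{Q(u+\delta z)-Q(u-\delta z)}{2\delta}\,z^\top\right]=\frac1\delta\,\mathbb E_z\big[Q(u+\delta z)z^\top\big].\tag{1}
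$$
When $Q$ is element-wise rounding, $J_Q$ is diagonal and its entries are the ZOE-Grad surrogates.

### 3.3 Redundancy

For a scalar $x$ and $k\in\mathcal A$, define
$$
\theta(x)=\sum_{k}\pi(k)e^{-t(x-k)^2},\qquad W(k|x)=\frac{\pi(k)e^{-t(x-k)^2}}{\theta(x)},\qquad m(x)=\sum_kk\,W(k|x).\tag{2}
$$
Here $W$ is the optimal test channel and $m$ is its smoothed rounding function. The derivative $m'(x)$ is $2t$ times the variance of $W(\cdot|x)$. The *redundancy* of $Q$ is
$$
\varepsilon(Q)=R(Q)+tD(Q)+\mathbb E\log\theta(x_1).\tag{3}
$$
It is nonnegative by Lemma A.1. Its infimum is zero, by Lemma B.2 in Model G and by the rate–distortion theorem in Model F. Thus $\varepsilon(Q)$ is the gap per coordinate to the Shannon limit.

## 4 The Universal Surrogate Gradient

### 4.1 From Near-Optimal Quantizers to an Element-Wise Gradient

Applying the scalar two-point estimator to $m$ gives
$$
g_{\lambda,\delta}(u)=\mathbb E_{z\sim\lambda}\left[\frac{m(u+\delta z)-m(u-\delta z)}{2\delta}\,z\right].\tag{4}
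$$
We compare $J_Q$ with this element-wise surrogate through
$$
\Delta(Q)=\frac1n\,\mathbb E\big\|J_Q(u)-\operatorname{diag}\big(g_{\lambda,\delta}(u_i)\big)\big\|_F^2,\qquad \Delta^\star(\varepsilon)=\sup_{\varepsilon(Q)\le\varepsilon}\Delta(Q).\tag{5}
$$
The supremum runs over all dimensions, periods and quantizers. Although (5) divides only by $n$, it sums over all $n^2$ entries.

We call $(\lambda,\delta)$ *resonant* if there is an integer $h\ge2$ such that $\delta(z-z')\in h\mathbb Z$ almost surely, for independent $z,z'\sim\lambda$.

**Theorem 4.1 (Universality).** *Fix $t$, $\lambda$ and $\delta$.*

*(a) In Model G, if $(\lambda,\delta)$ is not resonant, then $\Delta^\star(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(b) In Model F, $\Delta^\star(\varepsilon)\le C\varepsilon^{1/6}$ for $\varepsilon\le1$. The constant depends only on $t,\lambda,\delta,\mathcal A$ and the weight distribution.*

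Every continuous distribution is non-resonant. So is every distribution with $|\delta z|\le1/2$, which is the single-boundary condition of [1]. Hence (a) covers all the perturbations used there.

The proof, in Appendix A, passes to a model in which the input is generated from the codeword by a memoryless channel. In that model, information about one output letter carried by the other coordinates would help predict its perturbation $z_i$. But $z$ is independent of $u$ in the original model, and a comparison of entropies shows that little such information can exist.

The next result puts $m'$ in the boundary-sum form considered in [1]. It is a consequence of Jacobi's triple product.

**Proposition 4.2 (Closed form).** *In Model G, let $\mathcal B=\mathbb Z+\frac12$. Then $g_t:=m'$ satisfies*
$$
g_t(u)=\sum_{b\in\mathcal B}\frac t2\operatorname{sech}^2\big(t(u-b)\big)=1+2\sum_{l\ge1}(-1)^l\frac{\pi^2l/t}{\sinh(\pi^2l/t)}\cos(2\pi lu).\tag{6}
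$$

The term of the boundary nearest to $u$ is exactly HTGE with parameter $t$. The remaining terms sum to at most $2t/(e^t-1)$. The second expression shows that $g_t\to1$ uniformly as $t\to0$, which gives STE. Small $t$ corresponds to a code that is sparse in the grid.

**Corollary 4.3 (Independence of the perturbation).** *In Model G, for every symmetric $\lambda$ of variance one,*
$$
\lim_{\delta\to0}\ \lim_{\varepsilon\to0}\ \sup_{\varepsilon(Q)\le\varepsilon}\ \frac1n\,\mathbb E\big\|J_Q(u)-\operatorname{diag}\big(g_t(u_i)\big)\big\|_F^2=0.\tag{7}
$$

For near-optimal quantizers, the small-perturbation limit therefore leaves nothing to select. Every distribution gives the same surrogate, and its only parameter is the multiplier in $R+tD$.

### 4.2 Resonant Perturbations

We next show that the condition in Theorem 4.1(a) is necessary.

**Theorem 4.4 (Resonance).** *In Model G, suppose $(\lambda,\delta)$ is resonant. There are $c>0$ and quantizers $Q_n$ with $\varepsilon(Q_n)\to0$ for which the off-diagonal entries of $J_{Q_n}$ alone contribute at least $c$ to $\Delta(Q_n)$.*

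No element-wise surrogate approximates these Jacobians. The proof is in Appendix B.

*Remark 4.5.* Rademacher perturbations are universal exactly when $2\delta\notin\{2,3,\dots\}$. At $\delta=1/2$, (4) equals $m(u+\frac12)-m(u-\frac12)=1$. The identification of this perturbation with STE in [1] thus extends asymptotically to all near-optimal quantizers on the grid.

## 5 Convergence Analysis

We now quantify the convergence of the Jacobian in Model G. Constants in this section depend only on $t$, and proofs are in Appendix C. Put $\tau=1/(2t)$ and $\Lambda=\max g_t$.

**Theorem 5.1 (Gaussian perturbations).** *Let $\lambda=\mathcal N(0,1)$. For all $\varepsilon,\delta>0$,*
$$
\Delta^\star(\varepsilon)\le4(\tau+\Lambda\delta^2)^2\,\frac{\varepsilon}{\delta^4}.\tag{8}
$$
*There are $c,\delta_0>0$ such that, for $\delta\le\delta_0$ and $0<\varepsilon\le\delta^2$,*
$$
\Delta^\star(\varepsilon)\ge\frac{c\,\varepsilon}{\delta^4\log^2(1/\delta)}.\tag{9}
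$$

*Remark 5.2.* Up to logarithms, uniform convergence requires exactly $\delta^4\gg\varepsilon$. Gaussian integration by parts gives $g_{\lambda,\delta}(u)=\mathbb E g_t(u+\delta z)=g_t(u)+O(\delta^2)$. Choosing $\delta=\varepsilon^{1/8}$ therefore makes the error in (7) of order at most $\sqrt\varepsilon$.

The analysis in [1] depends on the gap between the hard quantizer and its smoothed version. This criterion selects the same function $m$, applied element-wise.

**Corollary 5.3 (Best smooth approximation).** *Let $\varepsilon(Q)\le\varepsilon\le1$ and $K\ge1$. Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with the same periodicity as $Q$ and $\mathbb E\|\nabla f\|_F^2\le Kn$. Then*
$$
\mathbb E\|f-Q\|^2\ \ge\ \mathbb E\|m-Q\|^2+\tfrac12\,\mathbb E\|f-m\|^2-Cn(K\varepsilon)^{1/3}.\tag{10}
$$

The map $f$ may depend on the codebook and may couple all coordinates.

## 6 Conclusion

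Near the rate–distortion limit, the zeroth-order expectation of a vector quantizer is element-wise and independent of the code. On the integer grid, the only exceptions are resonant perturbations. The small-perturbation limit is a one-parameter family that joins HTGE to STE, and the rate–distortion slope determines the parameter.

## A From Near-Optimality to the Universal Gradient

### A.1 Notation and Setup

Constants $c,C>0$ never depend on $n$, $M$ or $Q$. The *state* of coordinate $j$ is $S_j=(u_j,z_j,k_j)$ with $k_j\in\mathcal A$. Its *residual* is $\zeta_j=k_j-m(x_j)$.

In Model G, we identify states under $(u_j,k_j)\mapsto(u_j+M,k_j+M)$, and the *label* of a state is $Y_j=k_j\bmod M$. In Model F, the label is $Y_j=k_j$. We use three laws for the states.

- **Reference law $\mathsf R$.** The pair $(u,z)$ is as in the model, and the $k_j\sim W(\cdot|x_j)$ are conditionally independent.
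- **Actual law $\mathsf A$.** The pair $(u,z)$ is as in the model, and $k=Q(x)$. Let $P_Y$ be the resulting law of $Y$.
- **Planted law $\mathsf P$.** Draw $Y\sim P_Y$. Given $Y$, the states are independent with laws $\mathsf R(S_j\in\cdot\mid Y_j)$.

Let $\bar\pi$ be the law of one label under $\mathsf R$. It is uniform in Model G. In Model F it equals $\pi$, by the first-order condition for $\pi$.

In Model G, put $e_j=x_j-k_j$ and $w(e)=\exp(-te^2)/\theta(e)$, so that $W(k|x)=w(x-k)$. The integer shifts of $w$ sum to one. Hence $w$ is a probability density, and it has Gaussian tails. We also have
$$
\zeta_j=-m(e_j),\qquad(\log w)'=-2t\,m,\qquad |m(e)|\le|e|+C.\tag{11}
$$
A state is equivalent to the triple $(Y_j,e_j,z_j)$. Under $\mathsf R$ these three variables are independent and $e_j\sim w$. Under both $\mathsf A$ and $\mathsf P$, the vector $z$ is independent of $(Y,e)$.

**Lemma A.1.** $\mathrm{KL}(\mathsf A\|\mathsf P)=n\,\varepsilon(Q)$.

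*Proof.* The densities relative to $\mathsf R$ are
$$
\frac{d\mathsf A}{d\mathsf R}=\frac{\mathbf 1\{k=Q(x)\}}{\prod_jW(k_j|x_j)},\qquad\frac{d\mathsf P}{d\mathsf R}=\frac{P_Y(Y)}{\prod_j\bar\pi(Y_j)}.
$$
The divergence is therefore $H(Y)+\sum_j\mathbb E_{\mathsf A}\log[\bar\pi(Y_j)/W(k_j|x_j)]$. Substituting (2) gives $n$ times (3). ∎

For the rest of this appendix, assume $\varepsilon(Q)\le\varepsilon\le1$. In Model G, the Donsker–Varadhan inequality gives, for every $f\ge0$,
$$
\frac1n\sum_j\mathbb E_{\mathsf A}f(e_j)\le\varepsilon+\log\int\exp(f)\,w.\tag{12}
$$
Taking $f(e)=te^2/2$ shows that $\mathbb E_{\mathsf A}\|e\|^2\le Cn$.

### A.2 Comparing the Actual and Planted Laws

Call a function $F$ of one state *admissible* if $|F|\le1$ and $\mathbb E_{\mathsf R}[F(S_1)\mid u_1,z_1]=0$. Fix such an $F$, a set $T\subset\{1,\dots,n\}$, and $\eta\in(0,\frac12]$.

Under each law, attach to every $j\notin T$ a sign $\sigma_j\in\{\pm1\}$. Given the states, the signs are independent with means $\eta F(S_j)$. Under $\mathsf R$, they are uniform and independent of $(u,z)$.

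For a collection $V$ of variables, let $\mathcal D_{\mathsf A}(V)$ and $\mathcal D_{\mathsf P}(V)$ be the divergences of its law from its law under $\mathsf R$. Let $O=(u,z_T,\sigma)$.

**Lemma A.2.** *There is a function $\rho(\varepsilon)\to0$, independent of $n,M,Q,F,T,\eta$, such that*
$$
|\mathcal D_{\mathsf A}(O)-\mathcal D_{\mathsf P}(O)|\le n\rho(\varepsilon).
$$
*In Model F, one can take $\rho(\varepsilon)=C\sqrt\varepsilon$.*

*Proof.* The density of $O$ under $\mathsf P$ relative to $\mathsf R$ is $q=\sum_yP_Y(y)\prod_jr_j(y_j)$. With sums over the letters $k$ that have label $y$,
$$
r_j(y)=\frac1{\bar\pi(y)}\begin{cases}\displaystyle\sum_kW(k|u_j+\delta z_j),&j\in T,\\[2mm]\displaystyle\sum_k\int W(k|u_j+\delta z')\big(1+\eta\sigma_jF(u_j,z',k)\big)\,\lambda(d z'),&j\notin T.\end{cases}
$$
We construct $\tilde q\ge q$ such that
$$
\mathbb E_{\mathsf R}\tilde q\le\exp(n\alpha),\qquad|\mathbb E_{\mathsf A}\log\tilde q-\mathbb E_{\mathsf P}\log\tilde q|\le n\beta.\tag{13}
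$$

Marton's inequality [21] states that a law $\mu$ and a product law $\nu$ on $n$ coordinates have a coupling with at most $\sqrt{n\,\mathrm{KL}(\mu\|\nu)/2}$ expected disagreements. Apply it given $Y$. By Lemma A.1 and Jensen's inequality, $\mathsf A$ and $\mathsf P$ have a coupling with the same $Y$ and at most $n\sqrt\varepsilon$ expected disagreeing states. We give equal states equal signs.

In Model F, every $r_j$ lies in $[c,C]$. Each disagreement changes $\log q$ by at most a constant. Thus (13) holds with $\tilde q=q$, $\alpha=0$ and $\beta=C\sqrt\varepsilon$.

In Model G, we couple the two error vectors $e,e'$ in this way and use the same $z$. For $L\ge1$, define
$$
w_L(a)=\sup_{a'}w(a')\exp(-L|a-a'|).
$$
Then $w_L\ge w$, and $\log w_L$ is $L$-Lipschitz. By dominated convergence, $\alpha(L)=\log\int w_L\to0$ as $L\to\infty$. Let $\tilde q$ be obtained from $q$ by replacing $w$ with $w_L$. Then $\mathbb E_{\mathsf R}\tilde q=\exp(n\alpha(L))$.

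The factor $1+\eta\sigma_jF$ lies in $[\frac12,\frac32]$. A disagreement at $j$ therefore changes $\log\tilde q$ by at most $\log3+L|e_j-e_j'|$. By Cauchy–Schwarz,
$$
\mathbb E\sum_j|e_j-e_j'|\le(n\sqrt\varepsilon)^{1/2}\big(\mathbb E\|e-e'\|^2\big)^{1/2}\le Cn\varepsilon^{1/4}.
$$
So (13) holds with $\beta=CL\varepsilon^{1/4}$. We choose $L=\varepsilon^{-1/8}$.

To finish, let $\mu$ be $\mathsf A$ or $\mathsf P$. Data processing gives $\mathcal D_\mu(O)\le n\varepsilon+\mathbb E_\mu\log q$. Using $q\le\tilde q$ and the Donsker–Varadhan inequality, we obtain
$$
\mathcal D_\mu(O)-n\varepsilon\le\mathbb E_\mu\log\tilde q\le\mathcal D_\mu(O)+n\alpha.
$$
The lemma follows with $\rho=\varepsilon+\alpha+\beta$. ∎

### A.3 A One-Coordinate Inequality

For a distribution $p$ on labels, let $\mathsf R_p=\sum_yp(y)\,\mathsf R(S_1\in\cdot\mid Y_1=y)$. In this subsection, $u$ and $z$ are scalars.

**Lemma A.3.** *Under the hypotheses of Theorem 4.1, for every $p$ and every admissible $F$,*
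$$
\mathbb E_p\big|\mathbb E_p[F\mid u]\big|\le C\,N(p),\qquad\text{where } N(p)=\mathbb E_p\big\|\mathsf R_p(z\in\cdot\mid u)-\lambda\big\|_{\mathrm{TV}}.
$$

*Proof.* **Model F.** Put $a=p/\pi$ and $G(x)=\sum_ka(k)W(k|x)$. The density of $(u,z)$ under $\mathsf R_p$ relative to $\mathsf R$ is $G(u+\delta z)$. Hence
$$
2N(p)=\mathbb E_{\mathsf R}\big|G(u+\delta z)-\mathbb E_{z'}G(u+\delta z')\big|,
$$
and the right side defines a seminorm of $a\in\mathbb R^{\mathcal A}$.

Suppose this seminorm vanishes, and take distinct $z,z'$ in the support of $\lambda$. By continuity, $G(u+\delta z)=G(u+\delta z')$ on the support of $u$. That support has an accumulation point and $G$ is real analytic, so $G$ is periodic. It also has a limit at $+\infty$, so it is constant. Linear independence of exponentials makes $a$ constant.

Equivalence of norms in finite dimension now gives $\min_{a_0\in\mathbb R}\|a-a_0\|_\infty\le CN(p)$. Since $F$ is admissible, this minimum bounds the left side of the claim.

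**Model G.** Extend $p$ periodically to $\mathbb Z$. Put
$$
d_j=p(j)-p(j-1),\qquad\|d\|_1=\sum_{j=1}^M|d_j|,\qquad G(x)=\sum_kp(k)w(x-k).
$$
Condition further on $z$. Admissibility then allows us to replace $p(k)$ by $p(k)-p(\lfloor x\rfloor)$, which gives
$$
\mathbb E_p\big|\mathbb E_p[F\mid u]\big|\le\int_0^M\sum_k|p(k)-p(\lfloor x\rfloor)|\,w(x-k)\,dx\le\|d\|_1\int(1+|e|)w(e)\,de.\tag{14}
$$
Let $\varphi(s)=\int_0^M|G(x+s)-G(x)|\,dx$. The law of $(u,z)$ is $G(u+\delta z)\,du\,\lambda(dz)$, so the triangle inequality gives
$$
\mathbb E\,\varphi\big(\delta(z-z')\big)\le4N(p)\quad\text{for independent }z,z'\sim\lambda.\tag{15}
$$

We claim that, if $s\notin\mathbb Z$ or $s=1$, then
$$
\varphi(s)\ge c(s)\|d\|_1\quad\text{for all }M,p,\text{ with }c(s)>0.\tag{16}
$$
Define $K_s(x)=\sum_{l\ge0}[w(x+s-l)-w(x-l)]$. The function $\sum_{l\ge0}w(x-l)$ goes from $0$ to $1$ with Gaussian tails. Hence $K_s$ has Gaussian decay and $\int K_s=s$. Summation by parts gives
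$$
G(x+s)-G(x)=\sum_jd_jK_s(x-j).\tag{17}
$$
Consider the smooth periodic function
$$
\Phi(\kappa)=\int_0^1\Big|\sum_je^{i\kappa j}K_s(x-j)\Big|^2dx=\sum_je^{i\kappa j}\int K_s(x)K_s(x-j)\,dx.
$$
We show that it has no real zero. At $\kappa=0$, this follows from $\int K_s\ne0$. For $\kappa\notin2\pi\mathbb Z$, apply (17) to the sequence $e^{i\kappa j}$. A zero of $\Phi$ would make the function
$$
G_\kappa(x)=\sum_je^{i\kappa j}w(x-j)=e^{i\kappa x-\tau\kappa^2/2}\,\frac{\theta(x+i\tau\kappa)}{\theta(x)},\qquad\tau=\frac1{2t},
$$
periodic with period $s$.

This is impossible for $s=1$, since $G_\kappa(x+1)=e^{i\kappa}G_\kappa(x)$ and $G_\kappa\not\equiv0$. For $s\notin\mathbb Z$, we use Jacobi's triple product:
$$
\theta(x)=C_t\,e^{-tx^2}\prod_{b\in\mathcal B,\ b>0}\big(1+e^{2t(x-b)}\big)\big(1+e^{-2t(x+b)}\big).\tag{18}
$$
The complex zeros of $\theta$ are exactly $\mathcal B+i\pi\tau(2\mathbb Z+1)$. Thus $G_\kappa$ has a pole at $\frac12+i\pi\tau$ and none at $\frac12+s+i\pi\tau$. It cannot have period $s$.

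It follows that $1/\Phi$ has absolutely summable Fourier coefficients $c_l$. The function $K^*=\sum_lc_lK_s(\cdot-l)$ satisfies
$$
\int K_s(x-j)K^*(x)\,dx=\mathbf 1\{j=0\},\qquad B_s:=\sup_x\sum_j|K^*(x-j)|<\infty.
$$
Integrating (17) against $K^*(\cdot-j)$ recovers $d_j$. Summing over one period gives $\|d\|_1\le B_s\varphi(s)$, which proves (16).

Let $c(s)\ge0$ be the best constant in (16) for each real $s$. It is an infimum of continuous functions, so it is measurable. If $\delta(z-z')\notin\mathbb Z$ with positive probability, then (15) and (16) give $\|d\|_1\le CN(p)$.

Otherwise, non-resonance implies that the atoms of $\delta(z-z')$ generate $\mathbb Z$. Since $\varphi$ is even and subadditive, $\varphi(1)\le C\,\mathbb E\varphi(\delta(z-z'))$, and the same bound follows. Substituting it in (14) completes the proof. ∎

### A.4 Proof of Theorem 4.1

We first show that, for every admissible $F$ and every $T$,
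$$
\Sigma:=\frac1n\sum_{i\notin T}\mathbb E_{\mathsf A}\big(\mathbb E_{\mathsf A}[F(S_i)\mid u,z_T]\big)^2\le C\rho(\varepsilon)^{1/3}.\tag{19}
$$
We use the fact that a sign with mean $a$ has divergence between $a^2/2$ and $a^2$ from a uniform sign.

**The actual law.** The pair $(u,z_T)$ has the same law under $\mathsf A$ and $\mathsf R$. Divergence from a product law is superadditive, so
$$
\mathcal D_{\mathsf A}(O)\ge\tfrac12\eta^2n\Sigma.\tag{20}
$$

**The planted law.** Lemma A.2 with $T=\{1,\dots,n\}$ gives $\mathcal D_{\mathsf P}(u,z)\le n\rho$. For $i\notin T$, let $\mathcal G_i$ be generated by $(u,z_T,\sigma_{<i})$. The chain rule yields
$$
\mathcal D_{\mathsf P}(O)\le n\rho+\eta^2\sum_{i\notin T}\mathbb E_{\mathsf P}\big|\mathbb E_{\mathsf P}[F(S_i)\mid\mathcal G_i]\big|.\tag{21}
$$
It also yields $\mathcal D_{\mathsf P}(u,z,\sigma)\le n(\rho+\eta^2)$. By convexity and superadditivity,
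$$
\sum_{i\notin T}\mathbb E_{\mathsf P}\mathrm{KL}\big(\mathsf P(z_i\in\cdot\mid\mathcal G_i)\,\|\,\lambda\big)\le\mathbb E_{\mathsf P}\mathrm{KL}\big(\mathsf P(z_{T^c}\in\cdot\mid O)\,\|\,\lambda^{\otimes T^c}\big)\le n(\rho+\eta^2).\tag{22}
$$

Now condition on $(u_{-i},z_T,\sigma_{<i})$, which involves only coordinates other than $i$. Under $\mathsf P$, the conditional law of $S_i$ is exactly $\mathsf R_p$, where $p$ is the conditional law of $Y_i$. Lemma A.3 therefore applies. With Pinsker's inequality and (22), it bounds the sum in (21) by $Cn\sqrt{\rho+\eta^2}$.

**Comparison.** Combining (20), Lemma A.2 and (21), we get
$$
\Sigma\le\frac{4\rho}{\eta^2}+C\sqrt{\rho+\eta^2}.
$$
If $\rho\le1/8$, take $\eta=\rho^{1/3}$. Otherwise use $\Sigma\le1$. This proves (19).

**The Jacobian.** By (1) and (4),
$$
J_Q(u)-\operatorname{diag}\big(g_{\lambda,\delta}(u_i)\big)=\delta^{-1}\,\mathbb E_{\mathsf A}[\zeta z^\top\mid u].\tag{23}
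$$
The $z_j$ are orthonormal given $u$. Bessel's inequality gives
$$
\sum_{j\in T}\big(\mathbb E[\zeta_iz_j\mid u]\big)^2\le\mathbb E\big[(\mathbb E[\zeta_i\mid u,z_T])^2\mid u\big].
$$
For a uniformly random set $T$ and $i\ne j$, the event $\{i\notin T,\ j\in T\}$ has probability $1/4$. Hence
$$
\delta^2\Delta(Q)\le\frac1n\sum_i\mathbb E\big(\mathbb E[\zeta_iz_i\mid u]\big)^2+\frac4n\max_T\sum_{i\notin T}\mathbb E\big(\mathbb E[\zeta_i\mid u,z_T]\big)^2.\tag{24}
$$
In Model F, both $\zeta_i$ and $\zeta_iz_i$ are constant multiples of admissible functions. Thus (19) proves (b).

In Model G, we truncate. Define the following function of $e$:
$$
\zeta^B=\zeta\mathbf 1\{|\zeta|\le B\}-\mathbb E_{\mathsf R}\big[\zeta\mathbf 1\{|\zeta|\le B\}\mid x\big].
$$
Then $\zeta^B/(2B)$ and $\zeta^Bz\mathbf 1\{|z|\le B\}/(2B^2)$ are admissible. Moreover, $(\zeta-\zeta^B)^2\le C(1+e^2)$ uniformly in $B$, and it tends to zero pointwise. Apply (12) to a small fixed multiple of this function. Dominated convergence gives
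$$
\frac1n\sum_i\mathbb E_{\mathsf A}(\zeta_i-\zeta_i^B)^2\le C\varepsilon+o_B(1),
$$
where $o_B(1)\to0$ as $B\to\infty$, uniformly in $Q$. Since $z$ is independent of $e$, the same bound holds for the truncation error of $\zeta_iz_i$.

By (19) and (24), $\Delta^\star(\varepsilon)\le C_B\rho(\varepsilon)^{1/3}+C\varepsilon+o_B(1)$. Letting $\varepsilon\to0$ and then $B\to\infty$ proves (a). ∎

### A.5 Proofs of Proposition 4.2 and Corollary 4.3

From (2), $m'=1+(\log\theta)''/(2t)$. Differentiating the logarithm of (18) twice gives the first expression in (6). The Fourier transform of $\frac t2\operatorname{sech}^2(tx)$ is $(\pi\omega/2t)/\sinh(\pi\omega/2t)$. Poisson summation gives the second expression.

For the corollary, choose $B$ such that $0<|z-z'|\le B$ with positive probability. Then $(\lambda,\delta)$ is non-resonant for every $\delta<2/B$, so Theorem 4.1(a) applies. Also,
$$
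g_{\lambda,\delta}(u)=\mathbb E\left[\frac{z^2}2\int_{-1}^1g_t(u+\delta za)\,da\right].
$$
The function $g_t$ is bounded and uniformly continuous. By dominated convergence, $g_{\lambda,\delta}\to g_t$ uniformly as $\delta\to0$. ∎

## B Near-Optimal Quantizers and Resonance

### B.1 A Random Construction

Let $W(\cdot|x)$ be positive probability vectors on a countable set, and let $E_k$ be independent exponential clocks of rate one. The *race* at $x$ returns $\arg\min_kE_k/W(k|x)$. Its winner has law $W(\cdot|x)$. The following lemma is known; part (a) is the argument of [25].

**Lemma B.1.**

*(a) Let $x$ be random and independent of the clocks, let $k$ be the winner, and let $I=I(x;k)<\infty$. Then $H(k\mid E)\le I+\log(I+2)+2$.*

*(b) The winners at two fixed inputs differ with probability at most $2d$, where $d$ is the total variation distance between their probability vectors.*

*Proof.* (a) Let $p$ be the marginal law of $k$. Let $r$ be the rank of the winner when the letters are ordered by $E_l/p(l)$.

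Given $x$ and $k$, the winning time $\xi=E_k/W(k|x)$ has mean one. By memorylessness, another letter $l$ precedes $k$ with conditional probability at most $p(l)\xi W(k|x)/p(k)$. Hence $\mathbb E[r\mid x,k]\le1+W(k|x)/p(k)$. Jensen's inequality gives
$$
\mathbb E\log r\le I+\mathbb E\log\big(1+p(k)/W(k|x)\big)\le I+\log2=:a.
$$
Compare the law of $r$ with the law proportional to $r^{-1-1/a}$, whose normalizer is at most $a+1$. This gives $H(r)\le a+1+\log(a+1)$. The clocks and $r$ determine $k$, so (a) follows.

(b) Let $W^\wedge$ and $W^\vee$ be the pointwise minimum and maximum of the two vectors. A letter $k$ wins both races if $E_k/W^\wedge(k)<E_l/W^\vee(l)$ for all $l\ne k$. This event has probability at least $W^\wedge(k)/(1+d)$. Summing over $k$ gives agreement with probability at least $(1-d)/(1+d)\ge1-2d$. ∎

Fix an integer $h\ge1$ and put $M=hn$. For $x\in[0,M)^n$, use the probabilities $\prod_iw(x_i-k_i)$ on $\mathbb Z^n$ in two races with independent clocks. The first race selects a class $V\in(\mathbb Z/h\mathbb Z)^n$ according to its total probability. The second selects $Q(x)$ within that class. Extend $Q$ periodically.

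For each fixed $x$, the coordinates of $Q(x)$ are independent with laws $W(\cdot|x_i)$. The class $V$ depends only on $x\bmod h$ and the first set of clocks.

**Lemma B.2.** *For fixed $h$ and $n\ge2$, this quantizer satisfies $\mathbb E\,\varepsilon(Q)\le C\log n/n$.*

*Proof.* Let $x$ be uniform on $[0,M)^n$ and $k=Q(x)$. Averaged over the clocks,
$$
I:=I(x;k)=I(x;V)+I(x;k\mid V)=n\big(H(k_1)-H(k_1\mid x_1)\big).
$$
Apply Lemma B.1(a) to the first race, and conditionally on $V$ to the second. The entropy of $k$ given the clocks is then at most $I+2\log(I+2)+4$.

The law of $k_1$ is $a_l/M$, where $a_l=\int_0^Mw(x-l)\,dx\le1$. Gaussian tails give $\sum_la_l\log(1/a_l)\le C$. Therefore $H(k_1)\le\log M+C/M$. Also, $H(k_1\mid x_1)=t\,\mathbb E D(Q)+\int_0^1\log\theta$. Substituting these bounds in (3) proves the lemma. ∎

We will choose the clocks by the following observation. Suppose $Z\ge0$ depends on the clocks, with $\mathbb EZ\ge c$ and $\mathbb EZ^2\le C$. By the Paley–Zygmund inequality, $Z\ge c/2$ with probability bounded below. By Markov's inequality, some such realization also has redundancy at most $C'\log n/n$. The same holds simultaneously for two copies of the construction.

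### B.2 Proof of Theorem 4.4

Let $h\ge2$ witness the resonance, and use the construction above with this $h$. Write $\zeta=Q-m$. Averaging over the second race gives
$$
\mathbb E[\zeta_i(x)\mid V]=\psi(x_i,V_i),\qquad\psi(x,v)=\mathbb E_{k\sim W(\cdot|x)}[k\mid k\equiv v\bmod h]-m(x).
$$
The function $\psi$ has period $h$ in $x$. By resonance, $(u+\delta z)\bmod h$ does not depend on $z$. Jensen's inequality therefore gives
$$
\mathbb E\big\|\mathbb E_z\zeta(u+\delta z)\big\|^2\ge nc_h,\qquad c_h=\mathbb E_{\mathsf R}\,\psi(x_1,k_1\bmod h)^2.
$$

To see that $c_h>0$, let $\theta_h(x)=\sum_je^{-t(x-hj)^2}$. The conditional mean in $\psi$ equals $x+(\log\theta_h)'(x-v)/(2t)$. If $c_h=0$, then $(\log\theta_h)'$ has period one, so $\theta_h(x+1)/\theta_h(x)$ is constant. Since $\theta_h$ has period $h$, this constant is one. This contradicts the nonzero Fourier coefficient of $\theta_h$ at frequency $2\pi/h$.

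Take independent copies $Q_+,Q_-$ of the construction, and put
$$
Z=\frac1n\,\mathbb E_u\big\|\mathbb E_z(Q_+-Q_-)(u+\delta z)\big\|^2.
$$
Each copy has mean $m$ over its clocks, so $\mathbb EZ\ge2c_h$. Bounded fourth moments of the residuals give $\mathbb EZ^2\le C$. Fix the clocks so that $Z\ge c_h$ and both redundancies are $O(\log n/n)$.

Add one coordinate $x_0$. Let $\chi(x_0)=1$ if $\operatorname{round}(x_0)\bmod2N_0$ lies in $\{1,\dots,N_0\}$, and let $\chi(x_0)=-1$ otherwise. As $N_0\to\infty$, the function $\gamma(u_0)=\mathbb E[z_0\chi(u_0+\delta z_0)]$ tends almost everywhere to $\mathbb E[z_0\operatorname{sign}(u_0+\delta z_0-\frac12)]$. This limit is positive near $u_0=\frac12$. We can thus fix $N_0$, independently of $n$, with $\mathbb E\gamma(u_0)^2>0$.

Define
$$
Q_n(x_0,x)=\big(\operatorname{round}(x_0),\ Q_{\chi(x_0)}(x)\big).
$$
This is a periodic quantizer. Since $\chi$ is a function of the first output letter,
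$$
(n+1)\,\varepsilon(Q_n)\le\varepsilon(\operatorname{round})+n\max_\pm\varepsilon(Q_\pm)=O(\log n).
$$
The off-diagonal part of column zero of $J_{Q_n}$ is $\frac{\gamma(u_0)}{2\delta}\,\mathbb E_z(Q_+-Q_-)(u+\delta z)$. Its mean squared norm is at least $nc_h\,\mathbb E\gamma^2/(4\delta^2)$. Dividing by $n+1$ proves the theorem. ∎

## C Proofs of the Convergence Analysis

### C.1 Notation and Setup

Here $z$ is standard Gaussian. Expand the periodic function $\zeta=Q-m$ in a Fourier series, and define
$$
a(v)=\frac1n\,\mathbb E_u\big\|\mathbb E_z\zeta(u+\sqrt v\,z)\big\|^2=\frac1n\sum_\omega\|\hat\zeta(\omega)\|^2e^{-v\|\omega\|^2}.
$$
This function is decreasing and convex. By (23) and Parseval's identity,
$$
\Delta(Q)=\frac1n\sum_\omega\|\hat\zeta(\omega)\|^2\|\omega\|^2e^{-\delta^2\|\omega\|^2}=-a'(\delta^2).\tag{25}
$$

**Lemma C.1.** *For every $v>0$, we have $a(v)\le2\varepsilon(Q)(\tau+\Lambda v)^2/v$.*

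*Proof.* Use the laws of Appendix A with perturbation $\xi=\sqrt v\,z$. In Model G, the redundancy does not depend on this choice.

Under $\mathsf P$, given $(u,k)$, the density of $\xi$ is proportional to $\prod_je^{-\xi_j^2/2v}\,w(u_j-k_j+\xi_j)$. By (11), the gradient of its negative logarithm is
$$
\Psi(\xi)=\frac\xi v+\frac{m(u-k+\xi)}\tau=\frac\xi v-\frac\zeta\tau.
$$
The density is thus $(1/v)$-strongly log-concave. The map $\Psi$ has mean zero under it and is $(1/v+\Lambda/\tau)$-Lipschitz.

A $(1/v)$-strongly log-concave law $\nu$ satisfies $W_2(\mu,\nu)^2\le2v\,\mathrm{KL}(\mu\|\nu)$ for every $\mu$ [26]. The chain rule and Lemma A.1 now give
$$
\mathbb E_{\mathsf A}\big\|\mathbb E_{\mathsf A}[\Psi\mid u,k]\big\|^2\le2v\,(1/v+\Lambda/\tau)^2\,n\varepsilon(Q).
$$
Under $\mathsf A$, we have $\mathbb E[\xi\mid u]=0$. Hence $\mathbb E_{\mathsf A}[\Psi\mid u]=-\mathbb E_{\mathsf A}[\zeta\mid u]/\tau$, and Jensen's inequality proves the lemma. ∎

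### C.2 Proof of Theorem 5.1

**Upper bound.** For $y\ge0$, we have $ye^{-\delta^2y}\le\delta^{-2}e^{-\delta^2y/2}$. So (25) gives $\Delta(Q)\le a(\delta^2/2)/\delta^2$. Lemma C.1 implies (8).

**Lower bound.** Use the construction of Appendix B with $h=1$, in dimension $N=\lfloor c_0/\delta^2\rfloor$. The small constant $c_0$ is chosen below. Let $x=u+\delta z$ and $x'=u+\delta z'$, with $z'$ an independent copy of $z$.

The channel $W$ is an exponential family with natural parameter $x/\tau$ and variance at most $\tau\Lambda$. The divergence between the product channels at $x$ and $x'$ is therefore at most $\Lambda\|x-x'\|^2/(2\tau)$. The two inputs lie in different period cubes with probability at most $C\delta$. Pinsker's inequality and Lemma B.1(b) give
$$
\mathbb P\big(Q(x)\ne Q(x')\big)\le C\delta\sqrt N\le C\sqrt{c_0}.
$$

Averaged over the clocks, $\mathbb E\|\zeta\|^2=N\tau\int_0^1m'=N\tau$ and $\mathbb E\|\zeta\|^4\le CN^2$. When $Q(x)=Q(x')$, we have $\|\zeta(x)-\zeta(x')\|\le\Lambda\|x-x'\|$. Applying Cauchy–Schwarz on the complementary event yields
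$$
\mathbb E\,a(\delta^2)=\tau-\frac{\mathbb E\|\zeta(x)-\zeta(x')\|^2}{2N}\ge\tau-\Lambda^2\delta^2-Cc_0^{1/4}\ge\frac\tau2,
$$
provided $c_0$ and $\delta_0$ are small. Also, $\mathbb E\,a(\delta^2)^2\le C$. We can thus fix the clocks so that
$$
a(\delta^2)\ge\tau/4,\qquad\varepsilon(Q)\le\varepsilon_N:=C\log N/N.
$$

By Lemma C.1, $a(v_1)\le\tau/8$ at $v_1=C_1\varepsilon_N$, for a large constant $C_1$ and small $\delta_0$. In particular, $v_1>\delta^2$. Convexity and (25) give
$$
\Delta(Q)\ge\frac{a(\delta^2)-a(v_1)}{v_1-\delta^2}\ge\frac c{\varepsilon_N}.
$$

For a product of quantizers, both $\varepsilon$ and $\Delta$ are averages weighted by dimension. Choose a rational $\alpha\in[\varepsilon/(4\varepsilon_N),\varepsilon/(2\varepsilon_N)]$. We have $\alpha\le1$, since $\varepsilon\le\delta^2\le c_0/N$ and $N$ is large.

Use copies of $Q$ on a fraction $\alpha$ of the coordinates. On the others, use copies of a quantizer with redundancy at most $\varepsilon/2$, which exists by Lemma B.2. The product has redundancy at most $\varepsilon$ and error at least $c\varepsilon/\varepsilon_N^2$. This proves (9). ∎

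### C.3 Proof of Corollary 5.3

Let $\phi=f-m$, and use $L^2$ norms on the torus. Let $P_v$ denote Gaussian smoothing with variance $v$. Fourier expansion gives $\|\phi-P_v\phi\|^2\le v\|\nabla\phi\|^2\le CvKn$. By (11) and (12), $\|\zeta\|^2\le Cn$. Since $P_v$ is self-adjoint,
$$
2|\langle\zeta,\phi\rangle|\le2\|P_v\zeta\|\,\|\phi\|+2\|\zeta\|\,\|\phi-P_v\phi\|\le\tfrac12\|\phi\|^2+2na(v)+Cn\sqrt{vK}.
$$
Take $v=\varepsilon^{2/3}K^{-1/3}\le1$. By Lemma C.1, the last two terms sum to at most $Cn(K\varepsilon)^{1/3}$. Expanding $\|f-Q\|^2=\|\phi-\zeta\|^2$ proves (10). ∎

## D Limitations

The theorems are informative only when the redundancy is small. Element-wise rounding, like any fixed lattice, has positive redundancy, so we do not settle the choice of surrogate for it. In Model F, near-optimality is assumed for the perturbed weights.

The error is averaged over the weights and measured in normalized Frobenius norm. It controls a backpropagated vector that is independent of $u$ and has a bounded second-moment matrix. It need not control a vector aligned with the exceptional directions of a particular code, or the weights visited during training. We make no claim about the convergence of training and report no experiments.

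The exponent $1/6$ in Theorem 4.1(b) is not claimed to be optimal, and a factor $\log^2(1/\delta)$ separates (8) from (9).
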